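# Quantum convex optimization with Õ(n) queries in time n^{5/2+o(1)}

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakrabarti, Childs, Li, and Wu showed that a quantum computer can minimize a convex function over an $n$-dimensional convex body with $\tilde O(n)$ membership and evaluation queries and $\tilde O(n^3)$ other operations. Their query count is now known to be nearly optimal. We keep it and lower the running time to $n^{5/2+o(1)}$, with polylogarithmic dependence on the accuracy. The main ingredient is a cutting-plane method that writes down its center only $\tilde O(\sqrt n)$ times and otherwise works with noisy copies of it.

## 1 Introduction

General convex optimization is usually studied through oracles for the objective and the feasible set. An algorithm then has two costs: its queries, and the computation between them. Classically, $\tilde O(n^2)$ membership and evaluation queries and $\tilde O(n^3)$ time suffice [3], and nearly $n^2$ membership queries are necessary [8]. Here $\tilde O$ hides factors polylogarithmic in the dimension and in the geometric and accuracy parameters.

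Chakrabarti, Childs, Li, and Wu [1], and independently van Apeldoorn, Gilyén, Gribling, and de Wolf [2], reduced the number of queries to $\tilde O(n)$ on a quantum computer. Recent lower bounds of Childs [6] and Augustino et al. [7] match this up to logarithmic factors.

The running time in [1] is still $\tilde O(n^3)$, and its authors ask whether it can be lowered. The cost comes from the cutting-plane method that processes the subgradients. The fastest such methods [4, 5, 14] spend about $n^2$ operations per cut, the price of one dense matrix-vector product. We show that about $n^{3/2}$ operations per cut suffice.

### 1.1 Convex optimization

Let $K\subseteq\mathbb R^n$ be convex, with $B_2(0,r)\subseteq K\subseteq B_2(0,R)$, and let $f\colon K\to\mathbb R$ be convex. We normalize $f$ so that $f\ge0$ on $K$ and $f\le1$ on $B_2(0,r)$. (If only a lower bound on $f$ is given, the $2n$ values $f(\pm re_i)$ bound it from above on $B_2(0,r/\sqrt n)$.) The goal is to find $\tilde x\in K$ with
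$$f(\tilde x)\le\inf_K f+\epsilon. \tag{1.1}$$
Membership in $K$ and values of $f$ can be queried in superposition.

*Time* counts elementary quantum gates together with the operations of a classical random-access machine on numbers of logarithmic length. No quantum random-access memory is used.

### 1.2 Contributions

Let $\omega_{1/2}$ be the exponent of multiplying an $n\times\sqrt n$ matrix by a $\sqrt n\times n$ matrix over $\mathbb Q$. It is unchanged by permuting the three dimensions. Write $\mathsf M=n^{\omega_{1/2}+o(1)}$.

**Theorem 1.1.** *A quantum algorithm solves (1.1) with probability at least $2/3$ using $\tilde O(n)$ membership queries, $\tilde O(n)$ evaluation queries, and time $\tilde O(\sqrt n\,\mathsf M)$. Only $\tilde O(n^2)$ of its operations are quantum gates.*

A recent preprint of Uznański [9], building on [10], proves $\omega_{1/2}=2$, so the time is $\tilde O(n^{5/2+o(1)})$. The older bound $\omega_{1/2}\le2.044183$ of Le Gall and Urrutia [11] already gives $\tilde O(n^{2.545})$.

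The improvement comes from a classical result.

**Theorem 1.2.** *Let $F\colon\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz, with a minimizer in the unit ball. A randomized algorithm finds an $\epsilon$-minimizer with probability at least $2/3$ using $\tilde O(n)$ value and subgradient queries and time $\tilde O(\sqrt n\,\mathsf M)$. The oracle may have error $(\epsilon/n)^{C}$, for a sufficiently large constant $C$.*

| | Classical | Quantum, previous | Quantum, this paper |
|---|---|---|---|
| Membership queries | $\tilde\Theta(n^2)$ [3, 8] | $\tilde\Theta(n)$ [1, 2, 7] | $\tilde O(n)$ |
| Evaluation queries | $\tilde O(n^2)$ [3] | $\tilde\Theta(n)$ [1, 6] | $\tilde O(n)$ |
| Time | $\tilde O(n^3)$ [3] | $\tilde O(n^3)$ [1] | $\tilde O(n^{5/2+o(1)})$ |

*Table 1: Complexity of convex optimization with membership and evaluation oracles.*

### 1.3 Overview of techniques

The proof has three steps.

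1. **A noisy center suffices.** We query between a running average $x$ and a Gaussian perturbation of the cutting-plane center $z$. A large function value yields a valid cut near the unperturbed center. Small values let $x$ advance toward $z$, which can happen only $\tilde O(\sqrt n)$ times (Lemma 2.2).

2. **The center may take random steps.** Our method makes one rank-one update per cut, and halves the weight of a cut whenever its slack doubles. Its analysis needs each step to be correct only in expectation. It also shows that only $\tilde O(n/2^j)$ cuts ever have weight $2^{-j}$ or less (Lemma 2.3).

3. **Noisy copies are cheap.** We combine $\tilde O(\sqrt n)$ precomputed Gaussian vectors so that the result has prescribed inner products with the recent cuts. This gives a noisy copy of any short displacement caused by those cuts. We split the displacement by weight level and compute a part explicitly only when it becomes long. Level $j$ needs this $\tilde O(2^j\sqrt n)$ times, at cost $\tilde O(n^2/2^j)$ each (Section 3).

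### 1.4 Open questions

- Can the time be lowered further, perhaps by using the quantum computer between queries?
- We use function values in an essential way. Can feasibility with only a separation oracle be solved in subcubic time? It is conjectured in [5] that it cannot.

**Organization.** Section 2 proves both theorems, given a data structure that is built in Section 3. Appendix A collects Gaussian facts, and Appendix B treats finite precision.

**Related work.** The quantum subgradient routine is that of [1], based on Jordan's algorithm [12]. Our rank-one step has the form of the online Newton step [15]. Rescaling slack cuts and counting cuts by a determinant follow Atkinson and Vaidya [13]; rank-one updates with reference slacks also appear in [14]. The query rule draws on randomized smoothing [16], bundle and level methods [17], and querying at running averages [18]. Unbiased sketched steps and batched updates come from fast linear programming [19, 20], and batching is also used in [5]. We further use low-rank maintenance of matrix formulas [21], its stability [22], and Gaussian conditioning as in [23].

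## 2 Upper bound

Both main theorems follow from the next statement.

**Theorem 2.1.** *Let $F\colon\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz, and let $0<\rho\le1/2$. Suppose $F\le0$ on $B_2(u,\rho)$ for some unknown $u$ with $\|u\|\le1$. With probability at least $1/2$, a point $q$ with $F(q)\le2\rho$ can be found in time $\tilde O(\sqrt n\,\mathsf M)$, using $\tilde O(n)$ queries to a first-order oracle with error $(\rho/n)^{O(1)}$.*

*Proof of Theorem 1.2.* Put $\rho=\epsilon/4$ and bisect on a level $t\in[F(0)-1,F(0)]$. At each level, run the algorithm of Theorem 2.1 on $F-t$ logarithmically many times, aborting any run that exceeds its budget. A success gives a verified point of value at most $t+2\rho$. If all runs fail, then $t<\min F+\rho$ with high probability. Stop when the interval has length at most $\rho$. ∎

### 2.1 Oracle definitions and conventions

**Definition 2.1 (First-order oracle with error $\delta$).** On input $x$, except with probability $\delta$, the oracle returns $F(x)$ to within $\delta$ and a vector $g$ such that
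$$F(x')\ge F(x)+\langle g,x'-x\rangle-\delta(1+\|x'-x\|)\qquad\text{for all }x'.$$

Write $\|x\|_H^2=x^THx$. Let $\ell=\lceil C\log(n/\rho)\rceil$ for a large constant $C$, and set
$$k=\lceil\sqrt n\rceil,\quad N=n\ell^8,\quad \tau=\ell^{-2},\quad c=\ell^{-3},\quad \eta=\ell^{-5},\quad \beta=\frac1{2k}.$$

A quantity is *negligible* if it can be made smaller than any fixed power of $\rho/n$ by increasing $C$ and the precision. There are polynomially many steps, and all quantities are polynomially bounded, so we suppress negligible errors. Appendix B accounts for those due to rounding and to the oracle.

Several estimates fail with probability $e^{-\Omega(\ell)}$. In the analysis, such a failure cancels the current operation and stops the run. The noise terms whose means we use have polynomially bounded second moments. By Cauchy–Schwarz, this stopping changes their conditional means negligibly.

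### 2.2 Membership to subgradient

**Theorem 2.2 ([1, Theorem 2.2 and Lemma 2.3]).** *Let $F$ be convex and 1-Lipschitz, with a quantum evaluation oracle of error $\delta_0<\min\{1,r_1/n^2\}$. Given $x$, one can use $\tilde O(1)$ queries and $\tilde O(n)$ gates to compute $g$ such that*
$$F(x')\ge F(x)+\langle g,x'-x\rangle-\zeta\|x'-x\|_\infty-4nr_1\qquad\text{for all }x',$$
*where $\zeta\ge0$ and $\mathbb E\zeta\le5000\,n^{5/3}(\delta_0/r_1)^{1/3}$.*

**Lemma 2.1.** *Theorem 1.2 implies Theorem 1.1.*

*Proof.* The set $K'=\{(x,t):x\in K,\ f(x)-2\le t\le1\}$ is convex. It contains the ball of radius $r'=\min\{r,1\}$ about the origin and lies in the ball of radius $R+2$. Its gauge $\psi$ is therefore convex and $1/r'$-Lipschitz. Define
$$F(x,t)=t+2\max\{\psi(x,t)-1,0\}.$$

If $s>\max\{1,\psi(x,t)\}$, then $(x,t)/s\in K'$. Hence $t/s\ge-2$ and
$$f(x/s)-2\le t/s\le t+2(s-1).$$
So $\min F=\inf_Kf-2$, the minimum is attained in the closure of $K'$, and an approximate minimizer of $F$ yields a solution of (1.1). Rescaling by factors polynomial in $R$ and $1/r'$ puts $F$ in the form required by Theorem 1.2.

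Bisection along a ray evaluates $\psi$ with $\tilde O(1)$ queries to the two oracles and $\tilde O(n)$ gates. An error $\delta_1$ in $f$ changes the result by a factor $1\pm O(\delta_1)$. Now apply Theorem 2.2 with $4nr_1\le\delta$ and $\delta_0$ so small that $\mathbb E\zeta\le\delta^2$. By Markov's inequality, this gives the oracle of Definition 2.1. ∎

### 2.3 The cutting-plane method

The state consists of a center $z$, initially $0$, a covariance matrix $\Sigma$, initially $I$, and a list of *rows* $(a_i,b_i)$, initially empty. Each row has a *softness* $w_i\in\{1,2,4,\dots\}$. Define the slacks and the metric by
$$s_i(x)=b_i-\langle a_i,x\rangle,\qquad H=I+\sum_i a_ia_i^T/w_i.$$
The matrix $\Sigma$ never increases in the semidefinite order, and it satisfies
$$2\Sigma^{-1}\succeq I+\sum_ia_ia_i^T\succeq H. \tag{2.1}$$

Both $z$ and $\Sigma$ are determined by the history of the run, but neither is stored explicitly. The state is accessed through four operations.

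- **Sample** returns $z+\eta\xi$, where $\xi\sim\mathcal N(0,\Sigma)$ given the history. It also reports every slack at that point to within $\eta$. It changes neither $z$ nor $\Sigma$.
- **Cut**$(g)$ has three parts.
  - (a) It moves $z$ by a random vector of mean zero and $H$-norm at most $c/2$.
  - (b) It inserts a row with softness 1 and slack $c^2$ at $z$. Its normal $a$ is a positive multiple of $g$, with $\|a\|_{H^{-1}}\in[c/2,c]$ before the insertion.
  - (c) It moves $z$ by a random vector of mean $-H^{-1}a$ and $H$-norm at most $2c$, where $H$ now includes the new row.
- **Soften**$(i)$ doubles $w_i$.
- **Reveal** returns $z$.

For the analysis, each row carries a *multiplier* $y_i$. It equals 1 on insertion, and every later move $\Delta$ of the center adds $\langle a_i,\Delta\rangle/w_i$ to it. The state is *regular* if
$$\sum_i(w_i-1)\le N/2,\qquad |y_i-1|\le1/2,\qquad\|a_i\|\le N/\rho,\qquad\|z\|\le N. \tag{2.2}$$

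> **Algorithm 1.** Set $x=0$ and $\theta=2$. Repeat:
> 1. Call Sample $\ell$ times. For each output $z+\eta\xi$, query $F$ at $q=(1-\beta)x+\beta(z+\eta\xi)$.
> 2. If some $F(q)\le\rho$, return that $q$.
> 3. If all $F(q)\le(1-\beta/2)\theta$, *advance*: call Reveal, and set $x\leftarrow(1-\beta)x+\beta z$ and $\theta\leftarrow(1-\beta/2)\theta$.
> 4. Otherwise, take the subgradient $g$ at some $q$ with $F(q)>(1-\beta/2)\theta$ and call Cut$(g)$. Then call Sample, and call Soften$(i)$ for each $i$ whose reported slack has absolute value at least $\tau w_i$.

**Theorem 2.3.** *Stop Algorithm 1 after $N$ cuts, or when an operation leaves the state irregular. Up to that time, the four operations can be implemented in expected total time $\tilde O(\sqrt n\,\mathsf M)$.*

Section 3 proves this. Note that $\theta>\rho$ throughout, since an advance requires $\rho<F(q)\le(1-\beta/2)\theta$. Hence there are at most $(2/\beta)\ln(2/\rho)=\tilde O(\sqrt n)$ advances.

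### 2.4 Subgradient to cut

**Lemma 2.2.** *Except with negligible probability, every inserted row satisfies $s_i\ge0$ on $B_2(u,\rho)$.*

*Proof.* Consider the convex set $\mathcal K=\{\xi:F(x+\beta\eta\xi)\le\theta\}$. Let $\Sigma_0$ be the covariance used for the samples that caused the latest advance, or $I$ if there has been none.

We may assume that $\mathcal K$ has $\mathcal N(0,\Sigma_0)$-measure at least $3/4$. Initially this follows from $F(0)\le1$ and $\mathbb E\|\beta\eta\xi\|\le\eta$. An advance to a pair $(x,\theta)$ that violates it has probability at most $(3/4)^\ell$ in any round.

The current covariance satisfies $\Sigma\preceq\Sigma_0$. Take independent $\xi\sim\mathcal N(0,\Sigma)$ and $\xi_1\sim\mathcal N(0,\Sigma_0-\Sigma)$. With probability at least $1/2$, both $\xi+\xi_1$ and $\xi-\xi_1$ lie in $\mathcal K$, and then so does $\xi$. By Lemma A.1(i), each sample $\xi$ therefore has a point $\xi'\in\mathcal K$ with $\|\xi-\xi'\|_{\Sigma^{-1}}\le\sqrt\ell$. It also satisfies $\|\xi\|_{\Sigma^{-1}}\le\sqrt n+\sqrt\ell$.

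Write the query point of Step 4 as
$$q=(1-\beta)(x+\beta\eta\xi')+\beta z',\qquad z'=z+\beta\eta\xi+(1-\beta)\eta(\xi-\xi').$$
By (2.1), $\|z'-z\|_H=O(\eta\sqrt\ell)\le c/2$.

The affine function $\Lambda(\cdot)=F(q)+\langle g,\cdot-q\rangle$ lies below $F$, so
$$(1-\beta/2)\theta<\Lambda(q)\le(1-\beta)\theta+\beta\Lambda(z').$$
Thus $\Lambda(z')>\rho/2$. Every $u'\in B_2(u,\rho)$ has $\Lambda(u')\le0$, and hence
$$\langle g,u'-z'\rangle<-\rho/2. \tag{2.3}$$
After part (a) of Cut we have $\|z'-z\|_H\le c$. Therefore $\langle a,u'-z\rangle\le c\|a\|_{H^{-1}}\le c^2$, which says that the new slack is nonnegative at $u'$. ∎

### 2.5 Cuts to optimization

**Lemma 2.3.** *With probability at least $0.89$, the state stays regular and Algorithm 1 returns after fewer than $N$ cuts.*

*Proof.* **Slacks and multipliers.** By (2.1), $\|a_i\|_\Sigma^2\le2$, so each reported slack is within $O(\eta\sqrt\ell)\le\tau/4$ of $s_i(z)$. One Cut changes $s_i(z)$ by at most $3c\sqrt{w_i}\le\tau w_i/4$.

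By induction, $|s_i(z)|\le\frac54\tau w_i$ at the end of each round, and $|s_i(z)|\le\frac32\tau w_i$ at all times. A row is softened only when $|s_i(z)|\ge\frac34\tau w_i$.

While $w_i$ is constant, so is $y_i+s_i(z)/w_i$. Hence $y_i$ changes by at most $3\tau$ for each value of $w_i$. As long as $w_i\le N$, this gives $|y_i-1|\le3\tau\ell\le1/2$.

**The potential.** Define
$$\Phi=\frac12\|z-u\|^2+\sum_i\left[y_is_i(u)+\frac{s_i(z)^2}{2w_i}+\frac{\tau^2}8(w_i-1)\right].$$
By Lemma 2.2, every term is nonnegative while $y_i\ge0$. Softening changes $\Phi$ by $-s_i(z)^2/(4w_i)+\tau^2w_i/8\le0$.

Since $s_i(u)-s_i(z)=\langle a_i,z-u\rangle$, a move $\Delta$ changes $\Phi$ by exactly
$$\langle z-u,H\Delta\rangle+\tfrac12\|\Delta\|_H^2.$$
The three parts of Cut thus add, in expectation, at most
$$c^2/8,\qquad \langle a,z-u\rangle+c^2+c^4/2,\qquad -\langle a,z-u\rangle+2c^2.$$
Their sum is less than $4c^2$.

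Let $t$ count the cuts, and stop when $t=N$ or $\Phi>50c^2N$. Before stopping,
$$\sum_i(w_i-1)\le400(c/\tau)^2N\le N/2.$$
So the bound on the multipliers holds up to and including the stopping time. Thus $\Phi+4c^2(N-t)$ is a nonnegative supermartingale with initial value at most $5c^2N$. By the maximal inequality, $\Phi\le50c^2N$ throughout with probability at least $0.9$.

On this event (2.2) holds. For the bound on $\|a_i\|$, use $s_i(u)\ge\rho\|a_i\|$, which follows from Lemma 2.2.

**The number of cuts.** Suppose $N$ cuts occur on this event. At least $N/2$ rows are never softened. Starting from $I$, add their matrices $a_ia_i^T$ in order of insertion. Each partial sum is dominated by the metric $H$ used to normalize the next such row. So each addition multiplies the determinant by at least $1+c^2/4$, and
$$(1+c^2/4)^{N/2}\le(1+N^3/\rho^2)^n.$$
The logarithm of the left side is at least $n\ell^2/16$, while that of the right side is $O(n\ell)$. This is a contradiction. ∎

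*Proof of Theorem 2.1.* Every round before the last is an advance or a cut, and each round uses $\ell$ queries. Abort after $N$ cuts, or after ten times the expected time in Theorem 2.3. By Lemma 2.3 and Markov's inequality, the algorithm succeeds with probability more than $1/2$. ∎

## 3 Maintaining the center

In this section we prove Theorem 2.3. Set
$$J=\lceil\log_2N\rceil<\ell,\quad m=k\ell^{15},\quad\mu=\ell^{-6},\quad\kappa=(\rho/N)^{10},\quad\eta_j=2^{-j/2}\eta/\ell.$$
Note that $k^3=O(nk)$, so linear algebra in dimension $\tilde O(k)$ costs $\tilde O(nk)$.

### 3.1 Batches and levels

A *batch* ends at a Reveal, or as soon as it contains $k$ calls to Cut and Soften in total. There are $O(N)$ such calls and $\tilde O(\sqrt n)$ advances, so there are $\tilde O(\sqrt n)$ batches.

Rows present at the start of the batch are *old*, and the others are *new*. Let $A$ be the matrix of old normals, padded with zeros to $N$ rows, and let $w_i^0$ be their softnesses at the start of the batch. For levels $j=0,\dots,J$, define
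$$M_j=I+\sum_{\rm old}\frac{a_ia_i^T}{\min\{w_i^0,2^j\}},\qquad C_0=M_0^{-1},\qquad C_j=M_j^{-1}-M_{j-1}^{-1}+\kappa I\quad(j\ge1).$$
These matrices are fixed during the batch. Put
$$M=M_J,\qquad B=I+\sum_{\rm old}a_ia_i^T/w_i,\qquad L=B^{-1}-\sum_jC_j.$$
Regularity gives $J\kappa I\preceq M_0^{-1}$. Hence
$$\kappa I\preceq C_j\preceq2^jC_0,\qquad\sum_jC_j\preceq2M^{-1}\preceq2B^{-1}. \tag{3.1}$$
Write $|h|_j=\|h\|_{C_j^{-1}}$. By (3.1) and Cauchy–Schwarz, any vectors $\nu_j$ satisfy
$$\Big\|\sum_j\nu_j\Big\|_M^2\le2\sum_j|\nu_j|_j^2. \tag{3.2}$$

**Applying these matrices.** We store all $M_j^{-1}$ and $M_j^{-1}A^T$. The matrix $B$ differs from $M$ through at most $k$ rows, so the Woodbury identity applies $L$ to a vector in time $\tilde O(nk)$.

For $j\ge1$, let $A_j$ be $A$ with the rows of softness $w_i^0<2^j$ set to zero. By (2.2) it has at most $N/2^j$ nonzero rows. With $D_j=M_{j-1}-M_j=2^{-j}A_j^TA_j$, we have
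$$C_j-\kappa I=M_j^{-1}D_jM_{j-1}^{-1}=M_{j-1}^{-1}\big(D_j+D_jM_j^{-1}D_j\big)M_{j-1}^{-1}.$$
The first expression applies $C_j$ to a vector in time $\tilde O(n^2/2^j)$.

The second gives a factorization. Write $M_j=E_jE_j^T$, where $E_j$ consists of $I$ and the scaled columns of $A^T$. Then $C_j=T_jT_j^T$ for
$$T_0=M_0^{-1}E_0,\qquad T_j=\big[\,2^{-j/2}M_{j-1}^{-1}A_j^T,\ \ M_{j-1}^{-1}D_jM_j^{-1}E_j,\ \ \sqrt\kappa\,I\,\big].$$

**Representing the center.** Let $\mathcal U$ be the span of the new normals. Let $U$ have as its rows an orthonormal basis of $\mathcal U$, extended as cuts arrive. Define
$$S_j=UC_jU^T,\qquad P_j=C_jU^TS_j^{-1}U.$$
The map $P_j$ is the projection onto $C_j\mathcal U$ along $\ker U$, and it is orthogonal for $|\cdot|_j$. A vector $h\in C_j\mathcal U$ is determined by its at most $k$ *coordinates* $Uh$, and $|h|_j=\|Uh\|_{S_j^{-1}}$.

The center is
$$z=\bar z+\sum_jh_j,\qquad h_j\in C_j\mathcal U.$$
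We store $\bar z$ and the coordinates $Uh_j$. Thus $\langle p,z\rangle$ is available for every $p\in\mathcal U$, although $z$, $S_j$ and $P_j$ are not. Between operations we maintain
$$|h_j|_j^2\le2k/2^j. \tag{3.3}$$

### 3.2 Gaussian blocks

A *level-$j$ block* is a matrix $Z=T_j\Xi$, where $\Xi$ is a standard Gaussian matrix with $m$ columns. So $Z$ has independent $\mathcal N(0,C_j)$ columns. To *use* a block means to read $UZ$, and then possibly one vector $Z\alpha$. We use $\tilde O(1)$ blocks per cut and per advance.

**Lemma 3.1.** *The stored matrices and the blocks can be supplied in time $\tilde O(\mathsf M)$ per batch, including the products $UZ$. Each block is independent of the history at the time it is used.*

*Proof.* Split the batch into at most $k$ stages, each ending with a Cut or with the batch. Reserve $\tilde O(1)$ blocks for each stage, which is $\tilde O(n)$ columns in all. No block is used twice in a batch.

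*The products $UZ$.* After stage $t$, let $s$ be the largest power of two dividing $t$. Multiply the rows added to $U$ in stages $t-s+1,\dots,t$ by the blocks of stages $t+1,\dots,t+s$. This covers every pair of an earlier row and a later block. A row is multiplied directly by the blocks of its own stage.

The product after stage $t$ has shape $s\times n\times\tilde O(sk)$. Splitting it into products of shape $s\times s^2\times s^2$ gives cost $\tilde O(nsk\cdot\mathsf M/n^2)$. The sum over $t$ is $\tilde O(\mathsf M)$. These products influence nothing until their block is used.

*Renewal.* At the end of the batch, let $Q$ be the orthogonal projection onto the row space of $UT_j$. For each level-$j$ block, let $Q'$ project onto the vector $\alpha$ that was used, or put $Q'=0$ if there was none. With a fresh Gaussian matrix $\Xi'$, replace
$$\Xi\leftarrow\Xi'+(I-Q)(\Xi-\Xi')(I-Q').$$
This resamples $Q\Xi$ and $\Xi Q'$, which determine everything that was read. By Lemma A.2, the renewed matrices are independent standard Gaussian matrices, independent of the history. All blocks of a level share $Q$, so together they change by a matrix of rank $\tilde O(k)$.

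*Updates.* Between batches, $A$ and the diagonal weight matrices also change by rank $O(k)$. Every stored matrix is built from these and the matrices $\Xi$ by a constant number of sums, products and inversions, in dimension $\tilde O(n)$. Store all intermediate results. Low-rank changes propagate in factored form, by the Woodbury identity and by $X'Y'-XY=(X'-X)Y'+X(Y'-Y)$. Each step costs $\tilde O(\mathsf M)$. In the first batch $A=0$, so initialization takes time $\tilde O(n^2)$. ∎

By Lemma A.1(ii), every block that is used satisfies
$$(1-\mu)S_j\preceq\tfrac1m(UZ)(UZ)^T\preceq(1+\mu)S_j. \tag{3.4}$$
We build three subroutines from blocks.

**Steer$_j(h,t)$.** The input is $t>0$ and the coordinates of a vector $h\in C_j\mathcal U$ with $|h|_j\le t\sqrt m/2$.

Take a block $Z$. By (3.4), the least-norm solution of $UZ\alpha=Uh$ has norm at most $t/\sqrt2$. Add a vector of $\ker(UZ)$ so that $\|\alpha\|=t$, and return $Z\alpha$.

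We have $P_jZ\alpha=h$. Also $(I-P_j)Z$ is independent of $UZ$, and hence of $\alpha$. So the output is distributed as
$$h+t(I-P_j)\zeta,\qquad\zeta\sim\mathcal N(0,C_j)\text{ independent of the past}. \tag{3.5}$$

**Push$(p)$, for $p\in\mathcal U$.** Add $Lp$ to $\bar z$. At each level take a block $Z$, and add $\frac1mUZZ^Tp$ to the coordinates of $h_j$.

This adds $C_jp+\nu_j$ to $h_j$, where $\nu_j=P_j(\frac1mZZ^T-C_j)p$. The vector $\nu_j$ has mean zero, and $|\nu_j|_j\le\mu\|p\|_{C_j}$ by (3.4). By (3.1) and (3.2), the center moves by
$$B^{-1}p+\nu,\qquad\mathbb E\nu=0,\qquad\|\nu\|_B\le\|\nu\|_M\le2\mu\|p\|_{B^{-1}}. \tag{3.6}$$

**Resolve$_j$.** Compute $h_j=C_jU^TS_j^{-1}(Uh_j)$, add it to $\bar z$, and set $h_j=0$. The linear system is solved by $O(\ell)$ Richardson iterations, preconditioned by (3.4). Each iteration applies $C_j$ once.

Steer and Push cost $\tilde O(nk)$. Resolve$_j$ costs $\tilde O(n^2/2^j+nk)$. We resolve all levels at the end of every batch, which also implements Reveal.

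### 3.3 Sampling

The covariance has the form
$$\Sigma^{-1}=M_0+\sum_{\rm new}\lambda_ia_ia_i^T,\qquad\lambda_i\in[1/2,1]. \tag{3.7}$$
When the batch ends, each $\lambda_i$ becomes 1. So $\Sigma$ never increases, and (2.1) holds.

**Lemma 3.2.** *For suitable $\lambda_i$, one can supply independent $\mathcal N(0,\Sigma)$ vectors in time $\tilde O(nk)$ per cut and $\tilde O(\mathsf M)$ per batch.*

*Proof.* Start the batch with a fresh matrix $Y$ of $m$ independent $\mathcal N(0,C_0)$ columns, and hand out columns on request.

When a normal $a$ is inserted, put $s=\|a\|_\Sigma^2$. Use $\ell$ columns to obtain an estimate $\tilde s\in[s/2,s]$, and discard them. For the remaining matrix put $v=Y^Ta$. Form $v'$ by dividing all entries of $v$ except the last by $\sqrt{1+\tilde s}$. Choose the last entry so that $\|v'\|=\|v\|$, with sign opposite to that of the last entry of $v$. Let $O$ be the reflection that exchanges $v$ and $v'$. Replace $Y$ by $YO$, and discard the last column. The vectors $v,v'$ are used for nothing else and are not part of the history.

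Write $Y=Y_\perp+\Sigma av^T/s$, where $Y_\perp$ is independent of $v$. Then $Y_\perp O$ has the law of $Y_\perp$ and is still independent of $v$. So the retained columns are independent centered Gaussians with covariance
$$\Sigma-\frac{\tilde s}{(1+\tilde s)s}\Sigma aa^T\Sigma=\Big(\Sigma^{-1}+\frac{\tilde s}saa^T\Big)^{-1}.$$
This is (3.7) with $\lambda=\tilde s/s$. A batch consumes only $O(k\ell)$ columns. ∎

Put $\Theta=2\eta^{-2}\sum_j\eta_j^2C_j$. By (3.1), $\Theta\preceq C_0/2$. At the start of a batch we prepare $\tilde O(k)$ independent *padding vectors* of law $\mathcal N(0,\frac{\eta^2}2(C_0-\Theta))$. To do so, apply $O(\ell)$ terms of the binomial series for $(I-\Theta M_0)^{1/2}$ to fresh $\mathcal N(0,\frac{\eta^2}2C_0)$ vectors. This costs $\tilde O(\mathsf M)$.

> **Algorithm 2 (Sample).**
> 1. At each level, read $U\zeta_j$ for a column $\zeta_j$ of one block. With another block, call Steer$_j(h_j+\eta_jP_j\zeta_j,\ \eta_j)$.
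> 2. Add these outputs, $\bar z$, and a padding vector. Call the sum $z+e$.
> 3. Take $\zeta^*\sim\mathcal N(0,\Sigma)$ from Lemma 3.2. Return $z+e$ plus the output of Steer$_0(P_0(\eta\zeta^*-e),\ \eta/\sqrt2)$.

**Lemma 3.3.** *Algorithm 2 implements Sample in time $\tilde O(nk)$.*

*Proof.* The coordinates of all inputs to Steer are available, because $UP_j=U$ and $Uz$ is known. The norm conditions follow from (3.3), $\Sigma\preceq C_0$, and Lemma A.1(i) in dimension at most $k$.

By (3.5), the outputs of Step 1 are independent with laws $\mathcal N(h_j,\eta_j^2C_j)$. Hence $e\sim\mathcal N(0,\frac{\eta^2}2C_0)$. The returned vector is
$$z+\eta P_0\zeta^*+(I-P_0)\big(e+\tfrac\eta{\sqrt2}\zeta\big),$$
where $e+\eta\zeta/\sqrt2\sim\mathcal N(0,\eta^2C_0)$ is independent of $\zeta^*$. By (3.7),
$$\|\xi\|_{\Sigma^{-1}}^2=\|P_0\xi\|_{\Sigma^{-1}}^2+\|(I-P_0)\xi\|_{M_0}^2\qquad\text{for all }\xi.$$
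So the returned vector has law $\mathcal N(z,\eta^2\Sigma)$.

The slacks of the new rows are computed directly. For the old rows, we store $\bar z$, the blocks, the padding vectors, and the matrices $M_j^{-1}$ and $M_j^{-1}A^T$ together with their images under $A$. We apply every linear combination to these images too, which raises the cost by a factor $\tilde O(1)$. In the images we omit the terms arising from $\kappa I$ in Push and Resolve. Each such term has Euclidean norm $O(\ell\sqrt{k\kappa})$, so over a batch they alter a slack by less than $\eta$. We recompute $A\bar z$ at the start of each batch. ∎

### 3.4 Cutting

**Lemma 3.4.** *Cut can be implemented in time $\tilde O(nk)$, apart from calls to Resolve.*

*Proof.* **Part (a).** Call Steer$_j(h_j,\eta_j)$ at every level. Extend $U$ so that $g\in\mathcal U$, and take the coordinates of the outputs as the new coordinates of the $h_j$.

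If $P_j'$ is the new projection, this adds $\eta_j(P_j'-P_j)\zeta$ to $h_j$. That is a centered Gaussian vector in at most one dimension, of $|\cdot|_j$-norm at most $\eta_j\sqrt\ell$. It does not change the slack of any earlier new row. By (3.2), the total move has $H$-norm at most $2\eta\le c/2$.

**Part (b).** Take one block $Z_j$ per level and put $X=L+\sum_jZ_jZ_j^T/m$. We can compute $UXU^T$. By (3.1) and (3.4), the quadratic forms of $X$ and $B^{-1}$ agree on $\mathcal U$ up to a factor $1\pm2\mu$.

Let $G$ be the matrix whose rows are $a_i^T/\sqrt{w_i}$ for the new rows, so that $H=B+G^TG$. Then
$$\|g\|_{H^{-1}}^2=\min_v\big(\|g-G^Tv\|_{B^{-1}}^2+\|v\|^2\big).$$
Replacing $B^{-1}$ by $X$ estimates this well enough to scale $a$. The offset $b=\langle a,z\rangle+c^2$ is available because $a\in\mathcal U$.

**Part (c).** Include the new row in $G$, so that $a=G^T\mathbf e$ for a coordinate vector $\mathbf e$. Put
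$$\Gamma=I+GB^{-1}G^T,\qquad\tilde\Gamma=I+GXG^T.$$
Let $\Delta$ denote the total move so far in this part, so that $G\Delta$ is available. Starting from $v=0$, repeat $\ell$ times:
$$e=\mathbf e+G\Delta-v,\qquad\text{Push}(-G^T\tilde\Gamma^{-1}e),\qquad v\leftarrow v+\tilde\Gamma^{-1}e.$$

By (3.6), the next residual is $e-\Gamma\tilde\Gamma^{-1}e+G\nu$. We have $(1-2\mu)\Gamma\preceq\tilde\Gamma\preceq(1+2\mu)\Gamma$ and $G^T\Gamma^{-1}G\preceq B$. Therefore both $e-\Gamma\tilde\Gamma^{-1}e$ and $G\nu$ have $\Gamma^{-1}$-norm at most $3\mu\|e\|_{\Gamma^{-1}}$.

The first residual has norm at most 1. So the last is negligible, and the $B^{-1}$-norms of the pushed vectors sum to at most 2. Let $p=-G^Tv$ be the sum of the pushed vectors, and let $\nu$ now be the total noise. Then
$$p=-a-G^TG\Delta,\qquad\Delta=B^{-1}p+\nu,\qquad\mathbb E\nu=0,\qquad\|\nu\|_B\le4\mu. \tag{3.8}$$
It follows that $\Delta=-H^{-1}a+H^{-1}B\nu$. This has the required mean. Since $B\preceq H$, its $H$-norm is at most $c+4\mu\le2c$.

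Finally, estimate each $|h_j|_j^2$ by (3.4), and call Resolve$_j$ if the estimate exceeds $k/2^j$. This restores (3.3). ∎

### 3.5 Counting the calls to Resolve

**Lemma 3.5.** *The expected number of calls to Resolve$_j$ made by Cut is $O(2^jN/k)$.*

*Proof.* **Noise on a single row.** Fix a batch and an old row $i$. Consider the running sum of $\langle a_i,\nu\rangle/w_i$ over all noise terms $\nu$, from Push and from part (a) of Cut, with $w_i$ taken at the time of the term. We claim that it stays in $[-1/2,1/2]$.

By (3.1), $\sum_{j'}\|a_i\|_{C_{j'}}^2\le2w_i^0$. Push contributes $O(k\ell^2)$ terms, counting the levels separately. Each is a centered average of $m$ products of Gaussians of variance $O(1)$. The terms from part (a) are conditionally Gaussian. Their variances sum to $O(\eta^2)$, because the increments of each projection telescope.

Use Lemma A.1(iii) with $\lambda=\pm\ell$. The logarithms of the conditional moment generating functions sum to $O(\ell^2(k\ell^2/m+\eta^2))=O(1)$. By the maximal inequality for the exponential supermartingale, the claim fails with probability $O(e^{-\ell/2})$.

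**An energy bound.** Split the run into intervals at the times when $h_j$ is reset, including the ends of batches. Fix an interval, and let $\pi$ be the sum of the vectors $p$ of (3.8) so far in it. Define
$$d=\sum B^{-1}p,\qquad\phi_i=\sum\langle a_i,B^{-1}p\rangle/w_i\quad\text{for old }i,$$
where each summand uses the values of $B$ and $w_i$ at its own time. For a new row, let $\phi_i$ be the change of $y_i$ in the interval, counting $y_i$ as $0$ before insertion. The definition of $B$ and the first equation of (3.8) give
$$\pi=d+\sum_{\rm old}\phi_ia_i=-\sum_{\rm new}\phi_ia_i. \tag{3.9}$$

We have $|\phi_i|\le2$ for all rows. For new rows this follows from regularity. For an old row, $\phi_i$ is the change of $y_i$ minus a difference of two values of the running sum above.

Put
$$\mathcal E=\tfrac12\|d\|^2+\tfrac12\sum_iw_i\phi_i^2.$$
Since $w_i\ge w_i^0$, the first equality of (3.9) and Cauchy–Schwarz give $\|\pi\|_{M^{-1}}^2\le2\mathcal E$.

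In one Cut, the part of the change of $\mathcal E$ that is linear in the increments equals
$$\Big\langle d+\sum_{\rm old}\phi_ia_i,\ B^{-1}p\Big\rangle+\Big\langle\sum_{\rm new}\phi_ia_i,\ \Delta\Big\rangle=\langle\pi,B^{-1}p-\Delta\rangle=-\langle\pi,\nu\rangle.$$
This has mean zero. The quadratic part is $\frac12\|p\|_{B^{-1}}^2+\frac12\|\mathbf e+G\Delta\|^2=O(1)$.

Softening row $i$ adds $\frac12w_i\phi_i^2\le2w_i$. Over the whole run, these additions total at most $2\sum_i(w_i-1)=O(N)$. Since $\mathcal E$ starts at zero in each interval, the expected sum of its final values over all intervals is $O(N)$.

**Conclusion.** At the end of an interval, $h_j$ equals $C_j\pi$ plus the level-$j$ noise accumulated in that interval. By (3.1),
$$|C_j\pi|_j^2\le2\|\pi\|_{M^{-1}}^2\le4\mathcal E.$$
The noise is a martingale whose increment per cut has $|\cdot|_j$-norm $O(1)$. So the expected sum of the final values of $|h_j|_j^2$ is $O(N)$. Every call to Resolve$_j$ made by Cut contributes at least $k/2^{j+1}$ to that sum. ∎

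### 3.6 Proof of Theorem 2.3

Lemmas 3.3 and 3.4 give the required behavior of the operations. The costs are as follows.

- The $\tilde O(\sqrt n)$ batches cost $\tilde O(\mathsf M)$ each.
- The $\tilde O(n)$ calls to Sample, Cut and Soften cost $\tilde O(nk)$ each. This includes the $\tilde O(nk)$ term in the cost of Resolve.
- By Lemma 3.5, the remaining expected cost of Resolve is $\sum_jO(2^jN/k)\cdot\tilde O(n^2/2^j)=\tilde O(n^3/k)$.

Since $k=\lceil\sqrt n\rceil$ and $\mathsf M\ge n^2$, the total is $\tilde O(\sqrt n\,\mathsf M)$. ∎

## A Auxiliary lemmas

**Lemma A.1 ([24, 25]).**

*(i) Let $\xi$ be standard Gaussian in $\mathbb R^d$, and let $\mathcal K$ be closed with $\Pr[\xi\in\mathcal K]\ge1/2$. Each of the events $\operatorname{dist}(\xi,\mathcal K)>t$ and $\|\xi\|>\sqrt d+t$ has probability at most $e^{-t^2/2}$.*

*(ii) For $d\le m$, the singular values of a $d\times m$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$.*

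*(iii) Let $X$ be the average of $m$ independent copies of $\xi\xi'-\mathbb E\xi\xi'$, where $\xi,\xi'$ are centered and jointly Gaussian with variances $O(1)$. Then $\mathbb Ee^{\lambda X}\le e^{O(\lambda^2/m)}$ whenever $|\lambda|/m$ is below a small constant.*

**Lemma A.2.** *Suppose a procedure reads adaptively chosen linear functionals of a standard Gaussian vector $\xi$. Let $\Pi$ be the orthogonal projection onto their span, and let $\xi'$ be a fresh standard Gaussian vector. Then $\Pi\xi'+(I-\Pi)\xi$ is standard Gaussian and independent of the procedure's history.*

*Proof.* We show by induction that, given the history, $(I-\Pi)\xi$ is standard Gaussian on $\ker\Pi$. The next functional reveals at most one coordinate of this vector, in an orthonormal basis determined by the history. The other coordinates are independent of that one, which completes the induction. So the stated vector is standard Gaussian conditionally on every history. ∎

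## B Proof details for finite precision

We use fixed-point numbers with $O(\ell)$ bits, and "polynomial" means $(n/\rho)^{O(1)}$. Matrix products are computed exactly and then rounded entrywise. A recursive bilinear algorithm over $\mathbb Q$ has depth $O(\log n)$, so it needs only $O(\log n)$ extra bits.

**Oracle errors and the basis.** In a regular state, all points in Lemma 2.2 have polynomial norm. Negligible errors in the query points, values and subgradients are absorbed by the margin $\rho/2$ in (2.3). That inequality also bounds $\|g\|$ below by an inverse polynomial.

If $g$ is negligibly close to $\mathcal U$, replace it by its projection. Otherwise append its normalized residual to $U$, computed at a finer precision. In both cases, replace $g$ by a nearby fixed-point combination of the stored rows of $U$. The same margin absorbs this change. The rows of $U$ stay orthonormal up to negligible error, and every new normal lies exactly in their span.

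**Single operations.** By (2.2) and (3.1), every matrix we invert has polynomially bounded norm and inverse norm. In Steer, one of the first $2k$ coordinate vectors has a projection onto $\ker(UZ)$ of squared length at least $1/2$, which gives a well-conditioned kernel vector. So each operation is performed with negligible error.

These errors do not compound. The center is *defined* by the stored $\bar z$ and $Uh_j$, so an error in them is one more negligible move of $z$. It changes $\Phi$, $\mathcal E$ and (3.9) by negligible additive amounts.

**Maintained matrices.** For a stored product $W\approx XY$, an exact update preserves the defect $W-XY$, measured against the stored $X$ and $Y$. For a stored inverse $W\approx X^{-1}$, an exact Woodbury update preserves $W^{-1}-X$. Rounding adds a negligible amount to each defect per batch. The formulas have constant depth, so the total error stays negligible. The renewal of $\Xi$ is nonexpansive in $\Xi$, so its errors also only add.

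**Independence of the blocks.** Rounding errors could depend on parts of a block that should remain unread. To prevent this, replace every number $t$ read from a block by $\delta\lfloor t/\delta+\upsilon\rfloor$, where $\delta$ is negligible and $\upsilon$ is fresh and uniform in $[0,1]$.

Compare this with the same algorithm run on exact Gaussian blocks with exact renewal, to which Lemma 3.1 applies. As long as the two runs have read the same numbers, they make the same updates. Their blocks then differ by at most some $\delta'$, and we choose the precision so that $\delta'/\delta$ is negligible. The next number read differs with probability $O(\delta'/\delta)$. So the two runs coincide except with negligible probability. The padding vectors are computed column by column from independent inputs, so they remain independent.

**The matrix $Y$.** In Lemma 3.2, the choice of sign makes $\|v-v'\|$ at least the absolute value of the last entry of $v$. That is at least an inverse polynomial except with negligible probability, so the reflection is computed accurately.

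After generating or updating $Y$, add independent Gaussian noise of negligible scale $\delta$ to each entry, where the arithmetic error $\delta'$ is negligible relative to $\delta$. The result is within total variation distance $(\delta'/\delta+\delta)(n/\rho)^{O(1)}$ of a matrix with independent $\mathcal N(0,\Sigma)$ columns, and we store it rounded entrywise. These distances add over the run, and their sum is negligible. ∎
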